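# Approximating Context-Free Languages by Function Distinguishable Ones: for Rational Cones, $a^nb^n$ Is the Only Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The state merging algorithms for reversible and, more generally, $f$-distinguishable languages converge on positive data from any regular language. Their limit is the best approximation of that language from above. We determine how far this extends into the context-free languages. For every distinguishing function $f$, the algorithm converges on every context-free language from which $\{a^nb^n \mid n\ge 0\}$ cannot be obtained by a rational transduction. Hence, over any alphabet with at least two letters, a family of context-free languages closed under rational transductions is approximately identifiable by $f$-distinguishable languages iff it omits this one language. The proof rests on a finiteness theorem of Burnside type for context-free relations. For single languages over such alphabets, no effective criterion exists. Convergence is undecidable already for finite unions of languages $\{uv^nwx^ny\mid n\ge0\}$, and the existence of a best approximation is undecidable for linear languages.

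## 1 Introduction

By Gold's theorem [12], a learner that sees only positive examples cannot identify all regular languages. It has to commit itself to a smaller hypothesis space, such as Angluin's $k$-reversible languages [1] or the terminal distinguishable languages of Radhakrishnan and Nagaraja [20]. Fernau [10] unified these as the classes $f$-DL of $f$-distinguishable languages, each identified by a state merging algorithm.

Data need not respect such a commitment, so one wants to know what these algorithms do on other targets. Kobayashi and Yokomori [16, 17] proved that on any regular language, the learner for $k$-reversible languages converges to the smallest $k$-reversible superset. Fernau [11] extended this to every $f$-DL. He offered the result as an explanation of experiments in [20], where convergence was seen on regular languages but not on context-free ones.

This accounts for the first half of the observation. The present paper is about the second half. The learners do fail on
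$$E=\{a^nb^n\mid n\ge0\}.$$
Our main result, Theorem 8, says that every failure on a context-free language $L$ exhibits this example inside $L$. If the learner for some $f$ diverges on $L$, then there are words $u,v,w,x,y$ with
$$uv^nwx^my\in L\iff n=m .$$
This has three consequences.

- Over at least two letters, a cone of context-free languages, i.e., a family closed under rational transductions, is approximately identifiable by $f$-DL iff it omits $E$. So there is a largest such cone. It does not depend on $f$, and it properly contains the regular languages.
- From a grammar and $f$, one can always compute either the limit of the learner or five words as above.
- By Anisimov and Seifert [2], a rational subset of a group generates a finitely generated subgroup. This remains true for precisely those context-free cones that omit $E$.

We also show that convergence on an individual context-free language is undecidable, even in a very restricted case.

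The closest structural results known to us concern iterative pairs. Boasson [5] and Ehrenfeucht and Rozenberg [9] proved that a context-free language is regular if the two factors of each of its iterative pairs can be pumped independently. We assume only one pair of unequal exponents for each iterative pair. Then the language need not be regular, but the learner's limit is. Jančar and Šíma [14] found $E$, up to a truth-table reduction, in every nonregular deterministic context-free language. Herbst [13] classified the groups whose word problem lies in a context-free cone, building on Muller and Schupp [19]. We borrow from [19] the idea that a nonterminal provides a short cut between two vertices. There, however, the set of all relations is context-free. Here only a set of generating relations is, and the graph they define may be the Cayley graph of any finitely presented group.

Sections 2 to 4 fix the notation and collect simple facts about convergence and iterative pairs. Section 5 proves the finiteness theorem, and Section 6 derives the approximation results. Section 7 contains the undecidability results, and Section 8 lists open questions.

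## 2 General definitions

We write $\lambda$ for the empty word, $w^R$ for the reversal of $w$, $\mathrm{Pref}(L)$ for the set of prefixes of $L$, and $u^{-1}L=\{v\mid uv\in L\}$.

For context-free languages and rational transductions, see [3]. A *rational image* of $L$ is a language $\psi(\varphi^{-1}(L)\cap Q)$, where $\varphi,\psi$ are morphisms and $Q$ is regular. Rational images of context-free languages are context-free, and a rational image of a rational image of $L$ is a rational image of $L$. A *cone* is a family closed under rational images. All grammars are assumed to have no useless nonterminals. For a nonterminal $A$, let $L(A)$ be the set of terminal words it derives, and fix a shortest word $\omega_A\in L(A)$.

A mapping $f$ from $T^*$ to a finite set is a *distinguishing function* if $f(u)=f(u')$ implies $f(uz)=f(u'z)$ for all $z$. Thus $f(u)$ is the state reached on $u$ by a complete deterministic finite automaton $A_f$.

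A language $K$ is *$f$-closed* (pseudo-$f$-distinguishable in [11]) if
$$f(u)=f(u')\ \text{ and }\ uz,\,u'z\in K\quad\text{imply}\quad u^{-1}K=u'^{-1}K .$$
The class $f$-DL consists of the regular $f$-closed languages. The *hull* $R_f(L)$ is the smallest $f$-closed language containing $L$. Each of its words lies in the hull of a finite subset of $L$.

For constant $f$, we say *closed* and write $R_0(L)$. A closed language is $f$-closed for every $f$, and the regular closed languages are the 0-reversible ones. A possibly infinite automaton with one initial and one final state accepts a closed language if every letter acts as a partial injection.

We use the following results of Fernau [10, 11].

**(F1)** If $L$ is regular, so is $R_f(L)$. On a finite sample $I$, the state merging algorithm $\mathcal M_f$ returns a canonical automaton for $R_f(I)$.

**(F2)** Every $K\in f$-DL is the hull of a finite subset of $K$.

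**(F3)** For any $L$ and any $u\in\mathrm{Pref}(R_f(L))$, there is a $u'\in\mathrm{Pref}(L)$ with $u^{-1}R_f(L)=u'^{-1}R_f(L)$.

When an $f$-closed language $K$ is fixed, we write $u\sim u'$ if $f(u)=f(u')$ and $u^{-1}K=u'^{-1}K$. This is a right congruence, and $[u]$ denotes the class of $u$. By definition, two words with the same $f$-value and a common completion in $K$ are equivalent. This gives the cancellation law
$$f(u)=f(u'),\quad uz\sim u'z,\quad uz\in\mathrm{Pref}(K)\quad\Longrightarrow\quad u\sim u'. \tag{1}$$

## 3 Convergence

The *upper-best approximation* of $L$ in $f$-DL is the least member of $f$-DL containing $L$, if there is one. An inference machine *approximates* $L$ if, on every enumeration of $L$, its output stabilizes on a description of this language. A family is *approximately identifiable by $f$-DL* if one machine approximates all its nonempty members [16, 17].

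**Definition 1** A language $L$ is *$f$-convergent* if $L\subseteq R_f(I)$ for some finite $I\subseteq L$.

In this case $\mathcal M_f$ approximates $L$, with limit $R_f(I)=R_f(L)$. Otherwise $\mathcal M_f$ changes its hypothesis infinitely often on every enumeration of $L$. The last item below shows that no other machine does better.

**Lemma 2** *For a nonempty language $L$, the following are equivalent.*

1. *$L$ is $f$-convergent.*
2. *$R_f(L)$ is regular.*
3. *With $\sim$ taken for $K=R_f(L)$, the prefixes of $L$ lie in finitely many classes.*
4. *Some machine approximates $L$ and all nonempty finite subsets of $L$.*

*Proof.* By (F1), 1 implies 2. Clearly 2 implies 3, and the converse is (F3). Assume 2. By (F2), $R_f(L)$ is the hull of a finite set, which lies in $R_f(I)$ for some finite $I\subseteq L$. This gives 1.

The machine $\mathcal M_f$ shows that 1 implies 4. Assume 4. By the locking sequence lemma [4], there is a nonempty finite sequence of words of $L$ after which the machine describes the approximation of $L$, whatever words of $L$ follow. Let $I$ be its content. Continuing the sequence to an enumeration of $I$ shows that this approximation equals $R_f(I)$. Hence $L\subseteq R_f(I)$. □

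**Lemma 3** *If $a,b\in T$, then $E$ has no upper-best approximation in $f$-DL, for any distinguishing function $f$ on $T^*$.*

*Proof.* For every $j\ge1$, the language $\{z\mid |z|_a\equiv|z|_b \pmod j\}$ is 0-reversible and contains $E$. An upper-best approximation $K$ would lie in all these languages. Then $K\cap a^*b^*=E$, although $K$ is regular. □

## 4 Strict pairs

**Definition 4** A *strict pair* of $L$ is a tuple $(u,v,w,x,y)$ of words such that, for all $n,m\ge0$, we have $uv^nwx^my\in L$ iff $n=m$.

Here are three nonregular context-free languages without strict pairs.

- The language $\{a^nb^m\mid n\le m\le 2n\}$. A strict pair would need $v\in a^+$ and $x\in b^+$. For large $n$, one of the choices $m=n\pm1$ then stays in the language.
- The set of prefixes of the Dyck language over one pair of brackets. Its left quotients are linearly ordered by inclusion.
- The set of words $s\#t^R$, where $t$ is a scattered subword of $s\in\{a,b\}^*$. If $v$ lies to the left of $\#$, one may increase $n$. Otherwise one may decrease $m$.

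The next lemma is a case of Boasson's transfer principle for iterative pairs [6]. We include its short proof.

**Lemma 5** *A context-free language $L$ has a strict pair iff $E$ is a rational image of $L$.*

*Proof.* Given a strict pair, apply the rational transduction that relates $uv^nwx^my$ to $a^nb^m$.

Conversely, let $E=\psi(\varphi^{-1}(L)\cap Q)$. Take the grammar for $\varphi^{-1}(L)\cap Q$ given by the triple construction with a finite automaton for $Q$. There are derivations $S\Rightarrow^*uAy$, $A\Rightarrow^*vAx$ and $A\Rightarrow^*w$ with $\psi(vx)\neq\lambda$. Otherwise, cutting out repeated nonterminals would never change the image of a word, and $E$ would be finite.

Put $\delta(z)=|\psi(z)|_a-|\psi(z)|_b$. Since $\psi(uv^nwx^ny)\in E$ for all $n$, each of $\psi(v),\psi(x)$ is a power of a single letter, and $\delta(uwy)=\delta(vx)=0$. Hence $\delta(v)=-\delta(x)\ne0$.

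By construction, $v$ and $x$ label loops of the automaton, so $uv^nwx^my\in Q$ for all $n,m$. If the $\varphi$-image of this word lies in $L$, then its $\psi$-image lies in $E$, which forces $n=m$. So the $\varphi$-images of $u,v,w,x,y$ form a strict pair of $L$. □

## 5 A finiteness theorem

If $L$ has no strict pair, then each word that can be pumped in $L$ runs around a cycle in the automaton of the hull. We want to conclude that this automaton is finite. Periodicity alone does not suffice for such a conclusion, since finitely generated torsion groups can be infinite. We will use the fact that all the cycles are witnessed within one context-free language.

Let $\Delta$ be a finite alphabet. A relation $\rho\subseteq\Delta^*\times\Delta^*$ is *context-free* if $\{\sigma\#\tau^R\mid(\sigma,\tau)\in\rho\}$ is a context-free language. We first need a pumping bound that is uniform in a prefix.

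**Lemma 6** *Let $\rho$ be a context-free relation and $a\in\Delta$. There is a number $N$ such that, for every $\alpha\in\Delta^*$, the set*
$$D_\alpha=\{n-m\mid(\alpha a^n,\alpha a^m)\in\rho\}$$
*is finite or contains two distinct numbers at distance at most $N$.*

*Proof.* Take new letters $\mathsf l,\mathsf r$, and call all other letters *old*. The language
$$M=\{\sigma\,\mathsf l^n\#\,\mathsf r^m\tau^R\mid(\sigma a^n,\tau a^m)\in\rho\}$$
is context-free. Take a grammar for it in Chomsky normal form with $k\geq 1$ nonterminals. Put $N=(k+1)2^k$ and $B(j)=j+2jk2^k$.

We claim that a word of $M$ with $j$ old letters and length greater than $B(j)$ can be shortened within $M$ by deleting at most $N$ letters, none of them old. Fix a derivation tree. Call a node *clean* if its yield has no old letter.

Suppose that some clean node has a yield longer than $2^k$. Then some clean node has a yield whose length lies in $(2^k,2^{k+1}]$. Its subtree has a branch with a repeated nonterminal, and we cut out the part between the two occurrences.

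Now suppose that all clean yields have length at most $2^k$. The nonterminal nodes that are not clean form a tree with $j$ leaves and $j-1$ branching nodes. Its other nodes form at most $2j-1$ chains, and each of these nodes has exactly one clean child. As the word is longer than $B(j)$, some chain has more than $k$ nodes. Among $k+1$ consecutive nodes of this chain, two have the same label. Cutting between them deletes at most $k2^k$ letters, none of them old. This proves the claim.

Let $D_\alpha$ be infinite, and put $j=2|\alpha|+1$. Start from a word $\alpha\,\mathsf l^n\#\,\mathsf r^m\alpha^R\in M$ with $|n-m|>B(j)$, and shorten it until its length is at most $B(j)$. The difference of the two exponents stays in $D_\alpha$ and changes by at most $N$ in each step. It has to change at least once. □

**Theorem 7** *Let the letters of $\Delta$ act from the right on a set $Y$ by injective mappings, and let $p\in Y$. Suppose that there is a context-free relation $\rho$ such that*

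*(i) $(\sigma,\tau)\in\rho$ implies $p\sigma=p\tau$;*

*(ii) for all $\alpha,\beta\in\Delta^*$, there are $n\ne m$ with $(\alpha\beta^n,\alpha\beta^m)\in\rho$.*

*Then the orbit $p\Delta^*$ is finite.*

*Proof.* We may assume $Y=p\Delta^*$. Applying (ii) to powers of $\beta$ shows that $|n-m|$ can be made arbitrarily large in (ii).

For $q\in Y$, let $d(q)$ be the length of a shortest $\sigma$ with $p\sigma=q$. Call $\sigma$ *geodesic* if $|\sigma|=d(p\sigma)$. Prefixes of geodesics are geodesic. We will construct a regular set that contains all geodesics, and then show that it is finite.

*Step 1: letters change $d$ by a bounded amount.* Let $N$ be the largest of the numbers that Lemma 6 provides for the letters of $\Delta$. Let $q=p\alpha$ and $a\in\Delta$. The set $D_\alpha$ is infinite, and $(\alpha a^n,\alpha a^m)\in\rho$ implies $qa^n=qa^m$. By injectivity, $q$ lies on a cycle of $a$ whose length divides every member of $D_\alpha$. By Lemma 6, this length is at most $N$. So $q$ can be reached from $qa$ in fewer than $N$ steps. It follows that
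$$|d(q\sigma)-d(q)|\le N|\sigma|\qquad\text{for all }q\in Y,\ \sigma\in\Delta^*. \tag{2}$$

For the remaining steps, fix a grammar in Chomsky normal form for $\{\sigma\#\tau^R\mid(\sigma,\tau)\in\rho\}$, with start symbol $S$. Each nonterminal is either *central*, meaning that all its words contain $\#$, or *lateral*, meaning that none does. Put $c=\max_A|\omega_A|$. Call a word *short* if its length is at most $c$.

*Step 2: excluding long lateral subtrees.* Consider the following nondeterministic finite automaton over $\Delta$. Its states are the nonterminals, and it starts in $S$. For a rule $A\to BC$, it may pass from $A$ to $B$ without reading, or from $A$ to $C$ while reading a short word of $L(B)\cap\Delta^*$. In a state $A$, it may also read a word $z\in L(A)\cap\Delta^*$ with $c<|z|\le2c$ and then accept, whatever follows. Let $X_1$ be its language.

No word of $X_1$ is geodesic. Indeed, let $\sigma'z$ be the prefix read in an accepting run, with $z\in L(A)$ as above. The run extends to a derivation $S\Rightarrow^*\sigma'A\sigma''\#\tau^R$. By (i),
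$$p\sigma'z\sigma''=p\tau=p\sigma'\omega_A\sigma''.$$
By injectivity, $p\sigma'z=p\sigma'\omega_A$, and $\omega_A$ is shorter than $z$.

Moreover, if $\sigma\notin X_1$, then in every derivation tree of every word $\sigma\#\tau^R$, all lateral nodes to the left of $\#$ have short yields. Otherwise, take the first offending node in postorder. Its two children have short yields, so its own yield has length at most $2c$. All subtrees hanging to the left of the branch leading to it have short yields as well. This branch gives an accepting run on $\sigma$, a contradiction.

The same construction for the mirrored grammar gives a regular set $X_2$ without geodesics. If $\tau\notin X_2$, then in every derivation tree of every word $\sigma\#\tau^R$, all lateral nodes to the right of $\#$ have short yields.

*Step 3: keeping the two sides synchronized.* Call a derivation $S\Rightarrow^*\sigma'B\,\tau'^R$ *thin* if it follows a branch of central nonterminals and replaces every lateral sibling by a short word. Let $X_3$ be the set of words that have two prefixes $\sigma',\tau'$ admitting a thin derivation with
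$$\bigl||\sigma'|-|\tau'|\bigr|>Nc .$$

No word of $X_3$ is geodesic. To see this, write $\omega_B=\mu\#\nu^R$. Then $p\sigma'\mu=p\tau'\nu$ by (i). If $\sigma'$ and $\tau'$ are geodesic, (2) gives
$$\bigl||\sigma'|-|\tau'|\bigr|=|d(p\sigma')-d(p\tau')|\le N(|\mu|+|\nu|)\le Nc .$$

The set $X_3$ is regular. We may stop a thin derivation as soon as the difference in length exceeds $Nc$, so that the difference never exceeds $Nc+c$. A finite automaton can guess such a derivation while reading the longer of the two prefixes. It stores the current nonterminal, the side that is ahead, and the word by which it is ahead. Letters added to the side that is behind are compared with the stored word. Any further letters are read from the input.

*Step 4: pumping.* The set $Z=\Delta^*\setminus(X_1\cup X_2\cup X_3)$ is regular and contains all geodesics. It is closed under prefixes, since each $X_i$ is closed under appending letters.

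Suppose that $Y$ is infinite. Then so is $Z$, and hence $\alpha\beta^*\subseteq Z$ for some $\alpha$ and some $\beta\ne\lambda$. Choose $n,m$ with $|n-m|>Nc$ and $(\alpha\beta^n,\alpha\beta^m)\in\rho$, and take a derivation tree for this pair. By Step 2, all its lateral nodes have short yields. The branch to $\#$ is therefore a thin derivation
$$S\Rightarrow^*\alpha\beta^n\,B\,(\alpha\beta^m)^R .$$
So the longer of $\alpha\beta^n$ and $\alpha\beta^m$ lies in $X_3$, a contradiction. □

## 6 Approximation

**Theorem 8** *A context-free language without strict pairs is $f$-convergent for every distinguishing function $f$.*

*Proof.* Let $L$ be such a language. We may assume that $L$ is infinite. Take $\sim$ with respect to $K=R_f(L)$. We verify item 3 of Lemma 2.

Take a grammar in Chomsky normal form for $L\setminus\{\lambda\}$, and refine it by the triple construction with $A_f$, allowing several start symbols. Then, whenever $S\Rightarrow^*uAy$ for a start symbol $S$ and $z\in L(A)$, the values $f(u)$ and $f(uz)$ depend only on $A$. Since $uzy$ and $u\omega_Ay$ both lie in $L$, we obtain
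$$uz\sim u\omega_A. \tag{3}$$
Put
$$Y_A=\{[u]\mid S\Rightarrow^*uAy\text{ for some start symbol }S\text{ and some word }y\}.$$
Every nonempty prefix of $L$ has the form $ua$, where $a$ is a letter and $[u]$ lies in some $Y_A$. So it suffices to show that all $Y_A$ are finite.

*Paths and their action.* We linearize the grammar by means of shortest words, as is done for test sets in [15]. Form a directed graph on the nonterminals. A rule $A\to BC$ contributes an edge from $A$ to $B$ labelled $(\lambda,\omega_C)$ and an edge from $A$ to $C$ labelled $(\omega_B,\lambda)$. Extend the labels $(l(e),r(e))$ to paths by
$$l(\pi\pi')=l(\pi)l(\pi'),\qquad r(\pi\pi')=r(\pi')r(\pi).$$
A path $\pi$ from $A$ to $B$ satisfies $A\Rightarrow^*l(\pi)\,B\,r(\pi)$. It thus defines a mapping from $Y_A$ to $Y_B$ by $[u]\pi=[u\,l(\pi)]$. This mapping is injective by (1). By (3) and induction along a branch of a derivation tree, each element of $Y_A$ equals $[\lambda]\pi$ for some path $\pi$ from a start symbol to $A$.

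*Finitely many cycles give a finite orbit.* Let $p=[u]\in Y_A$, where $S\Rightarrow^*uAy$. Let $\Delta$ be a finite set of paths from $A$ to $A$, regarded as an alphabet. Define
$$\rho=\{(\sigma,\tau)\in\Delta^*\times\Delta^*\mid u\,l(\sigma)\,\omega_A\,r(\tau)\,y\in L\}.$$
Both $\sigma\mapsto l(\sigma)$ and $\tau^R\mapsto r(\tau)$ are morphisms. So the language encoding $\rho$ is a rational image of $L$, and $\rho$ is context-free. It contains all pairs $(\tau,\tau)$.

If $(\sigma,\tau)\in\rho$, then $u\,l(\sigma)$ and $u\,l(\tau)$ have the same $f$-value and the common completion $\omega_A\,r(\tau)\,y$. Hence $p\sigma=p\tau$. Furthermore, for $\alpha,\beta\in\Delta^*$, the word
$$u\,l(\alpha)\;l(\beta)^n\;\omega_A\;r(\beta)^m\;r(\alpha)\,y$$
lies in $L$ whenever $n=m$. As $L$ has no strict pair, it also lies in $L$ for some $n\ne m$. By Theorem 7, $p\Delta^*$ is finite.

*Strongly connected components.* Fix $A$ and $p\in Y_A$. For each $B$ in the strongly connected component of $A$, choose a path $\alpha_B$ from $A$ to $B$ and a path $\beta_B$ back, with $\alpha_A$ empty. Let $\Delta$ consist of all cycles $\alpha_B\beta_B$ and all cycles $\alpha_Be\beta_C$, where $e$ is an edge from $B$ to $C$ within the component.

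The set $O=p\Delta^*$ is finite, so each member of $\Delta$ permutes it. Put $O_B=O\alpha_B$. For an edge $e$ as above,
$$O_B\,e\,\beta_C=O=O_C\,\beta_C .$$
Since $\beta_C$ acts injectively, $O_Be=O_C$. Therefore all paths that start in $A$ and stay in its component take $p$ into the finite set $\bigcup_BO_B$.

The graph has finitely many edges, and a path changes its component a bounded number of times. By induction on the number of changes, there are only finitely many classes $[\lambda]\pi$. So all $Y_A$ are finite. □

The condition in Theorem 8 becomes necessary as soon as convergence is required to survive rational transductions.

**Theorem 9** *For a context-free language $L$, the following are equivalent.*

1. *$L$ has no strict pair.*
2. *$E$ is not a rational image of $L$.*
3. *Every rational image of $L$ is $f$-convergent for every distinguishing function $f$ on its alphabet.*
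4. *Every rational image of $L$ has a least 0-reversible superset.*
5. *For every rational image $L'$ of $L$ and every morphism $\varphi$ from the words over its alphabet into a group, $\varphi(L')$ generates a finitely generated subgroup.*

*Proof.* Items 1 and 2 are equivalent by Lemma 5. Item 2 is inherited by rational images, so it implies 3 by Lemma 5 and Theorem 8. Clearly 3 implies 4, and 4 implies 2 by Lemma 3.

Assume 3. Choose a finite $I\subseteq L'$ with $L'\subseteq R_0(I)$, and let $H$ be the subgroup generated by $\varphi(I)$. The language $\varphi^{-1}(H)$ is closed, because
$$\varphi(u'w)=\varphi(u'z)\,\varphi(uz)^{-1}\,\varphi(uw).$$
So it contains $L'$, which proves 5.

Finally, consider the free group on $a,b$. We have $a^{n+1}b^{n+1}(a^nb^n)^{-1}=a^n(ab)a^{-n}$. Since $a,ab$ is a basis, these elements freely generate a subgroup of infinite rank. This is the subgroup generated by $E$. Hence 5 implies 2. □

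**Corollary 10** *Let $\mathcal C$ be a cone of context-free languages, let $|T|\ge2$, and let $f$ be a distinguishing function on $T^*$. The following are equivalent.*

1. *Every language of $\mathcal C$ over $T$ has an upper-best approximation in $f$-DL.*
2. *The languages of $\mathcal C$ over $T$ are approximately identifiable by $f$-DL.*
3. *$E\notin\mathcal C$.*

*In this case, $\mathcal M_f$ is a suitable machine.*

*Proof.* Combine Theorem 9 and Lemma 3. □

The approximation theorems of [17] and [11] are the case where $\mathcal C$ is the family of regular languages. The largest admissible $\mathcal C$ is the family of context-free languages without strict pairs.

**Corollary 11** *There is an algorithm which, given $A_f$ and a context-free grammar for a language $L$, always halts and returns either a strict pair of $L$ or an automaton for $R_f(L)$.*

*Proof.* Search in parallel for a finite $I\subseteq L$ with $L\subseteq R_f(I)$ and for a strict pair. The first condition is decidable, since $R_f(I)$ is regular. The second is decidable for each tuple, since $\{(n,m)\mid uv^nwx^my\in L\}$ is effectively semilinear by Parikh's theorem. By Theorem 8, one of the searches succeeds. □

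## 7 Single languages

A single language may be convergent in spite of a strict pair. For instance, $E\cup\{a,b\}$ has the hull $R_0(E\cup\{a,b\})=\{a,b\}^*$. We now show that such collapses cannot be predicted. The following coding reduces the question to constant $f$.

**Lemma 12** *Let $f$ be a distinguishing function on $T^*$ with $|T|\ge2$. For every alphabet $\Sigma$, one can compute a word $s$ and a morphism $h:\Sigma^*\to T^*$ such that, with $\kappa(z)=s\,h(z)$, the following hold for all $L\subseteq\Sigma^*$.*

1. *$R_f(\kappa(L))$ is regular iff $R_0(L)$ is regular.*
2. *$\kappa(L)$ has an upper-best approximation in $f$-DL iff $L$ has a least 0-reversible superset.*

*Proof.* Let $s$ be a shortest word leading into a strongly connected component of $A_f$ that cannot be left. Each letter extends to a loop at the state $f(s)$. Taking powers, we find two distinct loops of equal length. By concatenating these, we find distinct loops $t_c$, $c\in\Sigma$, of a common length $\ell\geq1$. Put $h(c)=t_ct_c$. Then $\kappa$ is injective, and it preserves and reflects regularity.

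Since $f\circ\kappa$ is constant, $\kappa^{-1}(K')$ is closed whenever $K'$ is $f$-closed.

Conversely, let $K$ be closed. We show that $\kappa(K)$ is $f$-closed. Consider two words with the same $f$-value and a common completion in $\kappa(K)$. If one is a proper prefix of $s$, then the two are equal by the choice of $s$. Otherwise they have the form $\kappa(u_1)r_1$ and $\kappa(u_2)r_2$ with $|r_1|=|r_2|<2\ell$. There are two cases.

- If $|r_1|\le\ell$, the completion determines the $r_i$, so $r_1=r_2$. Then $u_1$ and $u_2$ have a common completion in $K$. Both quotients equal $r_1^{-1}h(u_1^{-1}K)$.
- If $|r_1|>\ell$, each $r_i$ determines a letter $c_i$, and $h(c_i)=r_ir$ for one word $r$. Then $u_1c_1$ and $u_2c_2$ have a common completion in $K$. Both quotients equal $r\,h((u_1c_1)^{-1}K)$.

These two facts give $R_f(\kappa(L))=\kappa(R_0(L))$. They also show that $\kappa$ and $\kappa^{-1}$ carry upper-best approximations to upper-best approximations. □

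**Theorem 13** *Fix a distinguishing function $f$ over at least two letters. It is undecidable whether a given finite union of languages $\{uv^nwx^ny\mid n\ge0\}$ is $f$-convergent. This holds even under the promise that the union has an upper-best approximation in $f$-DL.*

*Proof.* By Lemmas 2 and 12, we may take $f$ constant and use any alphabet.

We use the arithmetic coding of machines due to Minsky [18] and Conway [8]. Take a deterministic two-counter machine with states $0,\dots,k-1$ that empties its counters before entering its only halting state. Encode state $j$ with counter values $x,y$ as $k2^x3^y+j$. The step function extends to a partial function $g$ on $\mathbb N$, given by finitely many rules
$$p_in+r_i\longmapsto q_in+s_i\qquad(n\ge0)$$
with $p_i,q_i\ge1$ and disjoint domains. Let $n_0$ and $n_1$ encode the initial and the halting configuration. As $g(n_1)$ is undefined, the machine halts iff $n_1$ lies in the component $C$ of $n_0$ in the undirected graph of $g$.

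Let $L$ consist of the following words, for all $n\geq0$ and all rules $i$:
$$a^ncd\,b^n,\qquad a^nc'd'\,b^n,\qquad a^{n+2}z\,b^{n+2},$$
$$a^{p_in+r_i}\,ce_id\;b^{q_in+s_i},\qquad a^{p_in+r_i}\,c'e_id'\;b^{q_in+s_i},$$
$$az,\qquad a^{n_0}cd'\,b^{n_0},\qquad a^{n_1}ct,\qquad a^{n_1}c't\,b .$$
Let $M$ be the finite set obtained from $L$ by erasing $a$ and $b$. Put $L'=a^*Mb^*$, a regular superset of $L$. Let $K\supseteq L$ be closed.

*If $K$ contains two words $x$ and $xb$, then $L'\subseteq K$.* All words of $K$ are equivalent, so $Kb\subseteq K$. If $yb\in K$, then $y\sim x$, so $y\in K$. Thus trailing letters $b$ do not affect membership. In particular $cd,acd\in K$, so $a\sim\lambda$, and leading letters $a$ do not affect membership either.

*If $K$ is regular, then $L'\subseteq K$.* By (1), $a^j\sim\lambda$ for some $j\ge1$. Then $a^jcd$ and $a^jcd\,b^j$ lie in $K$, so $Kb^j\subseteq K$. From $az\in K$ we get $x=a^{j+1}zb^j\in K$. Also $xb\in L$, so the previous paragraph applies.

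Hence $R_0(L')$, which is regular by (F1), is always the upper-best approximation of $L$. Moreover, $L$ is convergent iff $L'\subseteq R_0(L)$.

Suppose that the machine halts, and take $K=R_0(L)$. If rule $i$ maps $n$ to $m$, then $a^nce_i\sim a^mc$ and $a^nc'e_i\sim a^mc'$. We also have $a^{n_0}c\sim a^{n_0}c'$. Following the computation gives $a^{n_1}c\sim a^{n_1}c'$. So $K$ contains $a^{n_1}ct$ and $a^{n_1}ctb$, and $L'\subseteq K$.

Suppose that the machine does not halt. Form an automaton with states $A_n,B_n,V_n,V'_n$ for $n\geq0$, where $V_n$ and $V'_n$ are identified iff $n\in C$. The initial state is $A_0$, and the final state is $B_0$. The transitions are:

- $A_n\xrightarrow{a}A_{n+1}$ and $B_{n+1}\xrightarrow{b}B_n$;
- $A_n\xrightarrow{c}V_n\xrightarrow{d}B_n$ and $A_n\xrightarrow{c'}V'_n\xrightarrow{d'}B_n$;
- $V_n\xrightarrow{e_i}V_m$ and $V'_n\xrightarrow{e_i}V'_m$ if rule $i$ maps $n$ to $m$;
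- $A_n\xrightarrow{z}B_n$ for $n\ge2$, and $A_1\xrightarrow{z}B_0$;
- $V_{n_1}\xrightarrow{t}B_0$ and $V'_{n_1}\xrightarrow{t}B_1$.

Each rule is injective, $C$ is a component, and $n_1\notin C$. So every letter acts as a partial injection, and the accepted language is closed. It contains $L$ but not the word $acd\in L'$. Hence $L$ is not convergent. □

In particular, a context-free language can have an upper-best approximation that no machine finds, provided the machine is also correct on finite languages (Lemma 2). Existence itself is undecidable too.

**Theorem 14** *Fix a distinguishing function $f$ over at least two letters. It is undecidable whether a given linear language has an upper-best approximation in $f$-DL.*

*Proof.* Again we may take $f$ constant. Let $P$ be a finitely presented group, written as a monoid with generators $\Sigma$ and finitely many relations $r=1$, $r\in W$. Consider the linear language
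$$L_P=\{wr\#w^R\mid w\in\Sigma^*,\ r\in W\cup\{\lambda\}\}.$$
For a subgroup $U$ of $P$, put $K_U=\{w\#w'^R\mid Uw=Uw'\}$. This language is accepted by the coset graph of $U$, joined by $\#$-edges to a reversed copy of itself. So $K_U$ is closed. It contains $L_P$, and it is regular iff $U$ has finite index. Also, $K_U\subseteq K_{U'}$ iff $U\subseteq U'$.

Let $K\supseteq L_P$ be closed. Then $wr\sim w$ for all $w\in\Sigma^*$ and $r\in W$, so $P$ acts on the classes of words over $\Sigma$. The stabilizer $U$ of $[\lambda]$ satisfies $K_U\subseteq K$, and it has finite index if $K$ is regular. Therefore $L_P$ has a least 0-reversible superset iff $P$ has a least subgroup of finite index.

Bridson and Wilton [7] proved that it is undecidable whether a finitely presented group $G$ has a proper subgroup of finite index. Take $P=G*G$. If $G$ has no such subgroup, neither has $P$. Otherwise $P$ maps onto a free product of two nontrivial finite groups. That product is infinite and residually finite, so $P$ has subgroups of arbitrarily large finite index, and no least one. □

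**Remark 1** The proof shows that $R_0(L_P)=K_{\{1\}}$. This hull is regular iff $P$ is finite, and it has no strict pair if $P$ is a torsion group. So a version of Theorem 8 that excluded strict pairs only from the hull would imply that all finitely presented torsion groups are finite. Our proof uses the hypothesis on $L$ itself through the context-freeness of $\rho$.

## 8 Discussion

Within the context-free languages, and up to rational transductions, we have found the exact range of approximative learning by function distinguishable languages. The choice of $f$ governs how close the approximation is, but it has no influence on which cones can be approximated. The divergence reported in [20] is not caused by nonregularity as such. On a context-free target, it can occur only if the language forces two exponents to be equal.

We have proved no efficiency bound. For a context-free language without strict pairs, Corollary 11 bounds the size of the limit, and of a sufficient sample, by a computable function of the grammar and of $f$. We do not know whether an elementary bound exists.

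Context-freeness cannot simply be dropped from Theorem 8. The language $\{a^{2^n}b^{2^n}\mid n\ge0\}$ has no strict pair, yet its prefixes $a^i$ are pairwise inequivalent in every hull. On the other hand, all coverability languages of Petri nets are $f$-convergent. Among infinitely many prefixes with the same $f$-value, Dickson's lemma yields two whose accepting runs pass through comparable markings. These two have a common completion, so Lemma 2 applies. It would be interesting to know whether Corollary 10 holds for cones of Petri net reachability languages, or for cones of multiple context-free languages.
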